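# Limits of Sample-Path Performance Bounds for Robust Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

Kim and Lim (2016) certify the worst-case value of the robust Gittins index policy by evaluating an information relaxation on simulated paths. We determine how far such certificates can be improved, for finite-state bandits in which the policy eventually retires. Their bound degenerates when states are split into many equally likely copies: it tends either to a one-step lookahead value or to $-\infty$. In their own numerical example it cannot exceed 30.44, although 32.47 is reported. We then identify the best possible bound. Given only the law of an observed stream of rewards and ambiguity parameters, the largest lower bound valid for every underlying information structure is the robust value in which the price of entropy is replaced by its running minimum. A dual formula attains it. Finally, consider all certificates that use only local numerical data along unbranched paths. If the discount factor is $\alpha\ge 1/2$, the ambiguity parameters lie in $[a,b]$, and the value function approximation has error at most $\varepsilon\le a$, then the minimax certification error is $\varepsilon^2(1/a-\alpha/b)/(1-\alpha)$, up to absolute constants. The impossibility result needs only two arms.

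*Keywords*: bandit problems; robust control; relative entropy; information relaxation; minimax lower bounds

## 1. Introduction

The value of a heuristic policy in an ordinary stochastic control problem can be found by simulating it. This fails in a robust problem, because the value of a fixed policy is itself the optimum of a control problem solved by nature. Simulating a particular response of nature can only overestimate that value, whereas a guarantee requires an underestimate.

Kim and Lim (2016) address this difficulty for bandits with relative entropy penalties. They let nature see a simulated path in advance and charge it a penalty built from an approximate value function. The method is attractive because it never branches a path or enumerates the joint state space. They leave open how large a good penalty can make the resulting bound. Two features of their model make this question important.

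*Diffuse Transitions.* In Bayesian applications an arm has many possible successors, each with small probability. A useful certificate should not depend on how finely these outcomes are recorded.

*Arm-Dependent Ambiguity.* When arms are trusted to different degrees, the price that nature pays for entropy rises and falls as the policy switches. The value then depends strongly on when uncertainty is resolved, and a path need not reveal this.

We show that the first feature defeats the existing bound but can be overcome. The second imposes a cost on every method of the same kind.

### 1.1. Relevant Literature

Information relaxations for stochastic control are due to Rogers (2007) and Brown et al. (2010). Haugh and Wang (2014) apply them to zero-sum games. Brown and Haugh (2017) study change-of-measure formulations and show that a penalty satisfying the Bellman inequality gives a bound at least as good as the penalty itself. Our Theorem 1 shows that, against an entropy-penalized nature with diffuse transitions, nothing is gained beyond one step of lookahead, and any violation of the inequality destroys the bound.

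The closest work on certifying nonlinear recursions is that of Bender et al. (2017, 2018) and Guigues et al. (2023). The former construct pathwise bounds for convex and concave dynamic programs, with error estimates under Lipschitz conditions. The latter give a statistical bound for nested risk measures and observe a gap caused by Jensen's inequality. These papers analyze particular methods. We know of no earlier lower bound on the error of all such methods. Our dual formula uses a tangent-line linearization, an idea found in Bender et al. and in the variational representation of recursive utility (Geoffard 1996, Dumas et al. 2000).

That recursive preferences depend on the timing of information is classical (Kreps and Porteus 1978, Strzalecki 2013). Acciaio and Penner (2011) give one-sided consistency properties of entropic risk measures with monotone risk aversion. We obtain the exact worst information structure without monotonicity. The running minimum in our answer resembles the prevailing charge of Weber (1992), applied here to the price of entropy.

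### 1.2. Summary of Contributions

We first determine the limit of the Kim–Lim bound under refinement of the state space (Theorem 1). We also construct two-armed instances in which every penalty in their class certifies an arbitrarily small fraction of the policy's value (Theorem 2).

The main results concern all sample-path methods. Theorem 3 gives the exact largest bound implied by the law of an observed stream, together with a dual formula that attains it. Theorem 4 finds the minimax error of certificates based on local path data, for $\alpha\ge1/2$ and $\varepsilon\le a$. With a common ambiguity parameter $\theta$, this error has order $\varepsilon^2/\theta$ regardless of the horizon. If parameters may differ by a factor of two, it is larger by a factor of order $1/(1-\alpha)$.

All results concern the error that remains with unlimited simulation. We do not analyze sampling error.

### 1.3. Outline of Paper

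Section 2 describes the model, and §3 analyzes the existing bound. The exact limit is derived in §4 and the minimax error in §5. Section 6 revisits the numerical example of Kim and Lim. Proofs of the main results are in the appendices.

## 2. The Robust Bandit and Its Performance Bound

### 2.1. Robust Gittins Index

For bounded $Y$ and $\kappa>0$, write
$$\mathcal E_\kappa[Y]=-\kappa\log \mathbb E\,e^{-Y/\kappa}.$$
This is the value of $Y$ when nature may change its law at price $\kappa$ per unit of relative entropy. It is nondecreasing in $Y$ and in $\kappa$, and it commutes with adding constants. Conditional versions are defined in the same way.

Arm $i$ has a finite state space, reward $r^i$, nominal kernel $\rho^i$, and ambiguity parameter $\theta^i>0$. Only the arm played changes state. The discount factor is $\alpha\in(0,1)$, and retirement pays $M$. The single-arm value and the robust Gittins index are
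$$V^i(x;m)=\max\{m,\ r^i(x)+\mathcal E_{\theta^i}[\alpha V^i(X';m)]\},\qquad G^i(x)=\inf\{m:V^i(x;m)=m\},$$
where $X'\sim\rho^i(x,\cdot)$. The policy plays the arm of highest index, breaking ties by arm number. It retires at the first stage $\tau$ at which no index exceeds $M$. An *instance* is a bandit with an initial state for which $1\le\tau<\infty$ almost surely.

Call an arm *deteriorating* if its reward never increases along a transition. Such an arm has index $r^i(x)/(1-\alpha)$. Indeed, for $m$ at least this large, the constant $m$ solves the Bellman equation on the states reachable from $x$. For smaller $m$, playing once and retiring earns more than $m$. Thus the policy is greedy when all arms are deteriorating.

### 2.2. Nature's Problem

Under the policy, the joint state together with the name of the arm last played is a finite Markov chain $X_n$. Denote its kernel by $\rho$ and its initial state by $x_0$, and discard unreachable states. Let $r(x)$ and $\theta(x)$ be the reward and parameter of the arm selected at $x$. A retirement state pays $M$ and leads to an absorbing state with zero reward. At these states the value of $\theta$ is immaterial, and we set it to $\theta^1$. Define
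$$(Th)(x)=r(x)+\mathcal E_{\theta(x)}[\alpha h(X_1)\mid X_0=x].$$
The worst-case value of the policy is $V_G=W(x_0)$, where $W$ is the unique fixed point of $T$.

A *penalty* is a real function $h$ of the state that vanishes at the absorbing state. Its *residual* and *tilted kernel* are
$$\delta=Th-h,\qquad \eta(x,j)=\frac{\rho(x,j)e^{-\alpha h(j)/\theta(x)}}{\sum_k\rho(x,k)e^{-\alpha h(k)/\theta(x)}}.$$
Kim and Lim let $h$ depend only on the arm $i$ last played and its state. They recommend the *single-arm penalty* $h(x)=V^i(x^i;M)$, which we complete by setting $h(x_0)=(Th)(x_0)$. Their derivation applies unchanged to general $h$.

### 2.3. Information Relaxation

Given the whole nominal path, nature chooses likelihood ratios $y_n\ge0$ with $\sum_j\rho(X_n,j)y_n(j)=1$. Put $q_n=\prod_{k<n}y_k(X_{k+1})$. The Kim–Lim lower bound on $V_G$ is
$$V_L^h=\mathbb E\inf_y\sum_{n\le\tau}\alpha^nq_n\Big[r(X_n)+\theta(X_n)\sum_j\rho(X_n,j)y_n(j)\log y_n(j)-\alpha\lambda_n\Big],\tag{1}$$
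where
$$\lambda_n=y_n(X_{n+1})h(X_{n+1})-\sum_j\rho(X_n,j)y_n(j)h(j).$$

Write $\rho_n=\rho(X_n,X_{n+1})$ and $\eta_n=\eta(X_n,X_{n+1})$. Their Theorem 3, after the substitution $e_n=f_n^\lambda-h(X_n)$ in their equation (44), states that the infimum in (1) equals $h(x_0)+e_0$. Here $e_\tau=\delta(X_\tau)$ and
$$e_n=\delta(X_n)-\theta(X_n)\log\Big(1-\eta_n+\eta_n\exp\Big\{-\frac{\alpha e_{n+1}}{\theta(X_n)\rho_n}\Big\}\Big).\tag{2}$$

## 3. Limits of the Information Relaxation

### 3.1. Refining the State Space

Dropping one or the other nonnegative term inside the logarithm in (2) gives
$$e_n\le\delta(X_n)+\theta(X_n)\log\frac1{1-\eta_n},\tag{3}$$
$$e_n\le\delta(X_n)+\theta(X_n)\log\frac1{\eta_n}+\frac{\alpha e_{n+1}}{\rho_n}.\tag{4}$$
So good news about the future is capped, while bad news is magnified. Averaging (3) at $n=0$ proves the following.

**Proposition 1.** *For every instance and penalty,*
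$$V_L^h\le (Th)(x_0)+\theta(x_0)\sum_j\rho(x_0,j)\log\frac1{1-\eta(x_0,j)}.$$

The *$N$-fold refinement* of an instance replaces each state of each arm by $N\ge2$ identical copies. Every transition selects a copy uniformly at random. This changes neither the indices nor $V_G$. Let $V_{L,N}^h$ be the bound for the refinement, with $h$ constant across copies.

**Theorem 1.** *Fix an instance and a penalty.*

(i) *If $\delta\ge0$ at every state other than $x_0$, then*
$$(Th)(x_0)\le V^h_{L,N}\le (Th)(x_0)+\frac{\theta(x_0)}{N-1}.$$

(ii) *Otherwise $V^h_{L,N}\to-\infty$. If a state with negative residual can be reached by arbitrarily long paths, then $V^h_{L,N}=-\infty$ for all sufficiently large $N$.*

For the single-arm penalty, the residual vanishes except when the policy switches from arm $i$ to arm $i'$. There it equals $V^{i'}(x^{i'};M)-V^i(x^i;M)$. The limit is therefore either the value of the first arm alone or $-\infty$.

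**Example 1.** Let $\alpha=1/2$ and $M=0$. Arm 1 pays 3 in its initial state, which it leaves with probability $1/2$ on each play. It then pays 2 twice, and zero thereafter. Arm 2 pays $5/2$ once, and zero thereafter. After a geometric number of stages, the policy switches from an arm of value 3 to one of value $5/2$. Hence the single-arm penalty gives $V^h_{L,N}=-\infty$ for large $N$, whatever the ambiguity parameters.

### 3.2. Optimizing the Penalty

One might hope to repair the bound by choosing the penalty for the instance at hand. Say that $h$ has *order $k$* if it is a sum of terms, each depending on the name and state of the arm last played and on the states of at most $k$ other arms. The Kim–Lim class has order zero. Order one includes all additively separable penalties.

**Theorem 2.** *For every $\zeta>0$ there is a two-armed instance, with nonnegative rewards, $M=0$, and a common ambiguity parameter, in which $V_G>0$ and*
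$$V_L^h\le\zeta V_G\quad\text{for every penalty of order zero.}$$
*With sufficiently many arms, the same holds for every penalty of order one.*

## 4. The Best Bound Implied by Sample Paths

### 4.1. Preliminaries

By the definitions of $\delta$ and $\eta$, the error $D=W-h$ satisfies
$$D(x)=\delta(x)-\theta(x)\log\sum_j\eta(x,j)e^{-\alpha D(j)/\theta(x)}.\tag{5}$$
Certifying $V_G$ thus amounts to bounding the robust value of the residuals under $\eta$. We study this problem without a Markov assumption.

A *stream* is a process $O_n$ with values in a finite set and with $O_0$ constant. The reward $\delta_n$ and parameter $\theta_n\in[a,b]$, where $a>0$, are functions of $O_n$. Let $\mathcal G$ be the filtration generated by the stream. A *realization* is a filtered probability space, with filtration $\mathcal F$ and trivial $\mathcal F_0$, carrying an adapted copy of the stream. Thus $\mathcal G$ describes what is observed, and $\mathcal F$ describes what nature knows.

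Put $R_n=\sum_{k<n}\alpha^k\delta_k$. An adapted process $H$ is *regular* if $|H_n-R_n|\le C\alpha^n$ for some constant $C$. For positive adapted prices $\mu_n$, there is a unique regular process satisfying
$$S_n=\mathcal E_{\mu_n}[S_{n+1}\mid\mathcal F_n].\tag{6}$$
To construct it, solve backward from $S_N=R_N$ and let $N\to\infty$. Convergence and uniqueness follow because each step is nonexpansive in the supremum norm. Write $\mathcal W(\mathcal F,\mu)=S_0$, which is nondecreasing in $\mu$.

The actual discounted price of entropy is $\kappa_n=\alpha^n\theta_n$. For the chain run under $\eta$, equation (5) gives $S_n=R_n+\alpha^nD(X_n)$, so
$$V_G=h(x_0)+\mathcal W(\mathcal F,\kappa).\tag{7}$$

### 4.2. A Dual Bound

Let $\mu$ be adapted and nonincreasing, with $a\alpha^n\le\mu_n\le\kappa_n$. For regular $H$, define
$$A_n=\exp\Big\{-\sum_{k=0}^n\frac{H_{k+1}-H_k}{\mu_k}\Big\},\qquad 
L(\mu,H)=H_0-\mu_0\log\mathbb E\sum_{n\ge0}\frac{\mu_n-\mu_{n+1}}{\mu_0}A_n.\tag{8}$$
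This involves one expectation of a function of one path, and no inner optimization.

**Lemma 1 (Weak Duality).** *In every realization, $L(\mu,H)\le\mathcal W(\mathcal F,\kappa)$.*

### 4.3. The Exact Limit

Define the running minimum price
$$m_n=\min_{k\le n}\alpha^k\theta_k.$$

**Theorem 3.** *For every stream,*
$$\min_{\text{realizations}}\mathcal W(\mathcal F,\kappa)\;=\;\mathcal W(\mathcal G,m)\;=\;\max_{H\text{ regular and }\mathcal G\text{-adapted}}L(m,H),$$
*and both extrema are attained.*

Consequently, a lower bound that depends only on the law of the stream and is valid in every realization cannot exceed $\mathcal W(\mathcal G,m)$. The family (8) reaches this limit for each stream separately.

The running minimum has a simple explanation. An outcome first observed while entropy is expensive might already have been determined when entropy was cheaper, and the observations cannot exclude this.

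## 5. Minimax Error for Robust Bandits

The minimizing realization in Theorem 3 need not be a bandit. Moreover, recursion (2) uses transition probabilities as well as observed rewards. We now prove an impossibility result that allows this extra information and stays within the bandit model.

Fix $\alpha$ and $0<a\le b$, and consider instances with all $\theta^i\in[a,b]$. The *record* of stage $n$ consists of:

- the arm selected and the numbers $r(X_n)$, $\theta(X_n)$, and $h(X_n)$;
- the multiset of pairs $(\rho(X_n,j),h(j))$ over successors $j$;
- the pair belonging to the realized successor.

**Definition 1.** A *path certificate* assigns a number in $[-\infty,\infty)$ to the nominal law of the sequence of records. This number must be at most $V_G$ for every instance and penalty producing that law.

By (2), $V_L^h$ is a path certificate. Another is obtained by taking $\mu_n=a\alpha^n$ and $H_n=R_n+\alpha^nc$ in (7) and (8):
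$$L_c=h(x_0)+c-a\log\mathbb E_\eta\sum_{n\ge0}(1-\alpha)\alpha^n\exp\Big\{-\frac1a\sum_{k=0}^n\big(\delta(X_k)-(1-\alpha)c\big)\Big\}.\tag{9}$$
The records determine both $\delta(X_n)$ and $\eta_n/\rho_n$, so their law determines the expectation in (9). Hence $L^*=\sup_{c\in\mathbb R}L_c$ is a path certificate. It requires no knowledge of the accuracy of $h$.

Define the minimax error
$$\Delta(\varepsilon)=\inf_{\text{path certificates }\mathcal C}\ \ \sup_{\text{instances and }h:\ \|h-W\|_\infty\le\varepsilon}\ (V_G-\mathcal C),$$
and let
$$\Lambda=\frac{1}{1-\alpha}\Big(\frac1a-\frac\alpha b\Big).$$

**Theorem 4.**

(i) *For every $\alpha\in(0,1)$ and $\varepsilon>0$, if $\|h-W\|_\infty\le\varepsilon$, then*
$$0\le V_G-L^*\le10\Lambda\varepsilon^2.$$

(ii) *There is an absolute constant $c_0>0$ such that, for $\alpha\ge1/2$ and $0<\varepsilon\le a$,*
$$\Delta(\varepsilon)\ge c_0\Lambda\varepsilon^2.$$
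*This remains true if only instances with at most two arms are considered.*

When $a=b$ we have $\Lambda=1/a$, so the error is independent of the horizon, the number of arms, and the number of states. When $b\ge2a$ we have $\Lambda\ge1/(2a(1-\alpha))$. Allowing one arm to be trusted *more* therefore makes certification harder by a factor of the horizon.

By comparison, the worst-case error of $V_L^h$ is infinite for every $\varepsilon>0$. Take the arms of Example 1, with any discount factor. Set $h=W+\varepsilon$ at retirement states and $h=W$ elsewhere. The residual at retirement is $-\varepsilon$, and Theorem 1(ii) applies.

## 6. Numerical Example

The example in §5.4 of Kim and Lim has two arms with three states each, $\alpha=0.8$, $M=20$, and $(\theta^1,\theta^2)=(2,4)$. Both arms start in state 1. The single-arm values are, to two decimals,
$$V^1=(29.96,\ 23.64,\ 20),\qquad V^2=(27.10,\ 28.99,\ 20).$$
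The policy plays arm 1 until it leaves state 1, and then plays arm 2 until it reaches state 3. It then returns to arm 1 if that arm is in state 2. The first nominal transition row is $(0.8,0.1,0.1)$. Under the single-arm penalty, its tilted version is
$$(p_1,p_2,p_3)\approx(0.1078,\ 0.1686,\ 0.7236).$$

Proposition 1 gives
$$V_L^h\le V^1(1)-2\big[0.8\log(1-p_1)+0.1\log(1-p_2)+0.1\log(1-p_3)\big]<30.44.$$
The reported estimate of 32.4674, with standard error 0.003, is therefore inconsistent with the published recursion. Against the reported upper bound of 35.29, that recursion certifies less than 87% of the optimum, rather than 92%.

The new bound recovers and improves their conclusion with the same penalty. Take $\mu=m$ and $H=R$ in (8), and let $\sigma$ be the stage of the first switch. The residual is zero before $\sigma$, is about $3.46$ or $7.10$ at $\sigma$, and is nonnegative afterward. Also, $m_\sigma=m_{\sigma-1}=2\alpha^{\sigma-1}$. The expectation in (8) is thus at most
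$$\mathbb E_\eta\big[1-\alpha^{\sigma-1}+\alpha^{\sigma-1}e^{-0.4\delta_\sigma}\big]
\approx\frac{0.2p_1+p_2e^{-0.4(3.46)}+p_3e^{-0.4(7.10)}}{1-0.8p_1}\approx0.1161.$$
It follows that $V_G>29.95-2\log(0.117)>34.2$, which exceeds 96% of the reported upper bound.

## 7. Concluding Remarks

The failure of the change-of-measure relaxation under diffuse transitions is avoidable: the certificate (9) is unaffected by refinement and has quadratic error. That remaining error is unavoidable for path certificates, because local path data do not determine when uncertainty was resolved.

Our impossibility results do not cover methods that branch simulations or inspect the arms beyond the records of §5. They show that some such additional information is necessary to improve the order of the error.

## Appendix A. Proof of Theorem 1

Let $\bar\theta=\max_i\theta^i$. In the refinement, $\rho_n\le1/N$ and $\eta_n\le1/N$ for $n<\tau$. By (3),
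$$e_n\le\delta(X_n)+\frac{\theta(X_n)}{N-1}\qquad(n\le\tau).\tag{A1}$$
This gives the upper bound in (i). If the residuals after stage 0 are nonnegative, backward induction in (2) gives $e_n\ge\delta(X_n)$ for every $n$. This gives the lower bound.

For (ii), suppose $\delta(x^*)=-2c<0$, where $x^*$ is reached by a path of length $n\ge1$ in the original chain. Let $\underline\rho$ be the smallest positive transition probability of that chain. With probability at least $\underline\rho^{\,n}$, the refined chain follows copies of this path. On that event, (A1) gives $e_n\le-c$ for large $N$.

Each realized $\eta_k$ is at least a positive constant divided by $N$. Hence, whenever $e_{k+1}\le-c$, inequality (4) gives
$$e_k\le C+\bar\theta\log N+\alpha Ne_{k+1}\le\tfrac12\alpha Ne_{k+1}\le-c.$$
The last two inequalities hold for all $N\ge N_0$, where neither $C$ nor $N_0$ depends on $n$. Thus $e_0\le-c(\alpha N/2)^n$ on the event. Using (A1) on its complement,
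$$V_{L,N}^h\le C'-c\,(\alpha\underline\rho N/2)^n,$$
with $C'$ independent of $n$ and $N$. Letting $N\to\infty$ proves the first claim. Fixing $N>\max\{N_0,2/(\alpha\underline\rho)\}$ and letting $n\to\infty$ proves the second. □

## Appendix B. Proof of Theorem 2

Take $s$ risky arms and one noise arm, all with parameter $\theta$.

- A risky arm pays 3 on its first play and becomes good with probability $\pi$. A good arm pays 1 on each of its next $\ell$ plays. All its other rewards are zero.
- The noise arm pays 2 once and moves to a state $K$, chosen uniformly from $N$ absorbing states with zero reward.

The arms are deteriorating. The policy therefore plays each risky arm once, then the noise arm, and then the good arms.

Let $Z\in\{0,1\}^s$ indicate which arms are good. For order zero, take $s=1$, $\pi=1/2$, and $w(Z)=2\cdot\mathbf 1\{Z=0\}$. For order one, take $s\ge2$ and $\pi=1/s$. In this case let $w$ be the likelihood ratio of the law under which all arms are good with probability $1/s$, and none is good otherwise. This law preserves each marginal of $Z$.

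Write $h(j,Z)$ for the penalty just after the noise arm moves to $j$. In both cases, for every penalty of the relevant order,
$$\mathbb E[w(Z)h(j,Z)]=\mathbb E[h(j,Z)]\quad\text{for all }j.\tag{B1}$$

Let $N>\max w$. In (1), choose $y_n\equiv1$ except at the noise stage, where
$$y(K)=w(Z),\qquad y(j)=\frac{N-w(Z)}{N-1}\quad(j\ne K).$$
The terms $\lambda_n$ before this stage have mean zero. Those after it vanish, because transitions are deterministic. At the noise stage, $K$ is independent of $Z$, and $y$ is affine in $w(Z)$ with $y\equiv1$ when $w(Z)=1$. By (B1), this $\lambda_n$ has the same mean as under $y\equiv1$, namely zero.

Relative entropy is at most the chi-squared divergence, which here equals $(w(Z)-1)^2/(N-1)$. Later rewards are multiplied by $w(Z)$. Therefore, uniformly in $h$,
$$V_L^h\le3s+2+\frac{\theta\max(w-1)^2}{N-1}+\frac{\mathbb E[w(Z)\mathbf 1\{Z\ne0\}]}{1-\alpha}.$$
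The last numerator is 0 in the first case and $1/s$ in the second.

On the other hand, $\mathbb P(Z\ne0)\ge1/2$. The value $V_G$ does not depend on $N$. As $\theta\to\infty$, it tends to the nominal value, which is at least
$$\frac{\alpha^{s+1}(1-\alpha^\ell)}{2(1-\alpha)}.$$
In the second case, first choose $s$ large. In both cases, choosing successively $\alpha$ close to one, $\ell$ large, $\theta$ large, and $N$ large makes $\sup_hV_L^h/V_G\le\zeta$. □

## Appendix C. Proofs of Lemma 1 and Theorem 3

Fix an integer $\ell$ with $b\alpha^\ell\le a/2$.

*Proof of Lemma 1.* Let $S$ solve (6) with prices $\mu$, and put $u_n=e^{-(S_n-H_n)/\mu_n}$. Regularity and $\mu_n\ge a\alpha^n$ imply that $u_n$ and $|H_{n+1}-H_n|/\mu_n$ are uniformly bounded. By (6),
$$u_n=\mathbb E\big[e^{-(H_{n+1}-H_n)/\mu_n}\,u_{n+1}^{\mu_{n+1}/\mu_n}\,\big|\,\mathcal F_n\big].$$
For $0<\gamma\le1$, concavity gives $u^\gamma\le1-\gamma+\gamma u$. Applying this with $\gamma=\mu_{n+1}/\mu_n$ and iterating,
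$$\mu_0u_0\le\mathbb E\sum_{n<N}(\mu_n-\mu_{n+1})A_n+\mathbb E[\mu_NA_{N-1}u_N].\tag{C1}$$

If the expectation in (8) is infinite, there is nothing to prove. Otherwise, note that $\mu_{N+\ell}\le\mu_N/2$ and that $A_n/A_{n-1}$ is bounded away from zero. Hence, for a constant $C$,
$$\mu_NA_{N-1}u_N\le C\sum_{n=N}^{N+\ell-1}(\mu_n-\mu_{n+1})A_n.$$
The expectation of the right side tends to zero. Letting $N\to\infty$ in (C1) and taking logarithms gives
$$L(\mu,H)\le S_0=\mathcal W(\mathcal F,\mu)\le\mathcal W(\mathcal F,\kappa).\qquad\square$$

*Proof of Theorem 3.* The prices $m$ are admissible in (8). For $\mathcal G$-adapted $H$, the number $L(m,H)$ is the same in every realization. By Lemma 1, it suffices to find one $H$ and one realization that both give the value $\mathcal W(\mathcal G,m)$.

Let $S$ solve (6) with filtration $\mathcal G$ and prices $m$, and take $H=S$. With $A_{-1}=1$, we have $\mathbb E[A_n\mid\mathcal G_n]=A_{n-1}$. Thus
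$$\mathbb E[(m_n-m_{n+1})A_n]=\mathbb E[m_nA_{n-1}]-\mathbb E[m_{n+1}A_n].$$
Since $\mathbb E[m_NA_{N-1}]\le b\alpha^N$, these terms sum to $m_0$. Hence $L(m,S)=S_0=\mathcal W(\mathcal G,m)$.

For the realization, define the $\mathcal G$-stopping times
$$\sigma(n)=\min\{k\ge n:\kappa_k=m_k\}.$$
They are nondecreasing, and $\sigma(0)=0$. Also $\sigma(n)\le n+\ell$, because $\kappa_{n+\ell}<m_n$. Put $\mathcal F_n=\mathcal G_{\sigma(n)}$ and $S'_n=S_{\sigma(n)}$. This defines a realization in which $S'$ is regular. We check that $S'$ solves (6) with prices $\kappa$.

On $\{\kappa_n>m_n\}$ we have $\sigma(n+1)=\sigma(n)$. Then $S'_{n+1}=S'_n$, and (6) holds.

On $\{\kappa_n=m_n\}$ the fields $\mathcal F_n$ and $\mathcal G_n$ coincide, and $m_k=\kappa_n$ for $n\le k<\sigma(n+1)$. The process $e^{-S_k/\kappa_n}$, for $k\ge n$ and stopped at $\sigma(n+1)$, is therefore a $\mathcal G$-martingale on this event. Optional stopping gives $S'_n=\mathcal E_{\kappa_n}[S'_{n+1}\mid\mathcal F_n]$.

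By uniqueness, $\mathcal W(\mathcal F,\kappa)=S'_0=\mathcal W(\mathcal G,m)$. □

## Appendix D. Proof of Theorem 4

**Lemma 2.** *If $|Y|\le s$ and $\kappa\le\kappa'$, then*
$$\mathcal E_{\kappa'}[Y]-\mathcal E_\kappa[Y]\le\frac{s^2}{2}\Big(\frac1\kappa-\frac1{\kappa'}\Big).$$
*If $Y=\pm s$ with equal probabilities and $s\le\kappa$, the difference is at least $\frac{s^2}{5}\big(\frac1\kappa-\frac1{\kappa'}\big)$.*

*Proof.* Let $\phi(t)=\log\mathbb Ee^{-tY}$. Then
$$-\frac{d}{d\beta}\mathcal E_{1/\beta}[Y]=\frac1{\beta^2}\int_0^\beta t\phi''(t)\,dt.$$
Since $\phi''$ is a variance of $Y$ under a tilted law, it is at most $s^2$. In the second case, $\phi''(t)=s^2/\cosh^2(st)\ge2s^2/5$ for $0\le t\le1/s$. Integrate over $\beta\in[1/\kappa',1/\kappa]$. □

### D.1. The Upper Bound

Lemma 1 gives $L^*\le V_G$. For the other inequality, take all expectations under $\eta$. Let $\underline D$ solve (5) with $\theta(x)$ replaced by $a$, keeping $\delta$ and $\eta$ fixed. Put
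$$B=\frac{\varepsilon^2}{2(1-\alpha)}\Big(\frac1a-\frac1b\Big)\le\frac{\Lambda\varepsilon^2}{2}.$$
Since $|D|\le\varepsilon$, Lemma 2 gives $D\le\delta+\mathcal E_a[\alpha D(X_1)]+(1-\alpha)B$ at every state. Monotonicity and contraction yield
$$D-B\le\underline D\le D.$$

Set $c=-\varepsilon-B$, $d=\underline D-c$, and $s=2\varepsilon+B$, so that $0\le d\le s$. Let $g=\min\{s,s^2/a\}$. We claim that, for $z=(g-d(x))/a$ and every $x$,
$$1-\alpha+\alpha e^z\le\exp\{\alpha z+(1-\alpha)g/a\}.\tag{D1}$$
If $s\le a$, then $|z|\le s/a\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$(1-\alpha)e^{-\alpha z}+\alpha e^{(1-\alpha)z}\le1+\alpha(1-\alpha)z^2\le e^{(1-\alpha)g/a},$$
which is (D1). If $s>a$, then $0\le z\le g/a$, and $e^z$ lies between the two sides of (D1). This proves the claim.

Let $F(x)=e^{-(\delta(x)-(1-\alpha)c)/a}$ and $U(x)=e^{(g-d(x))/a}$. The equation for $\underline D$ reads
$$e^{-d(x)/a}=F(x)\,\mathbb E_x\,e^{-\alpha d(X_1)/a}.$$
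Combining it with (D1) gives
$$U(x)\ge F(x)\,\mathbb E_x[1-\alpha+\alpha U(X_1)].$$
Iterating and discarding the nonnegative remainder shows that the expectation in (9) is at most $U(x_0)$. Hence
$$L_c\ge h(x_0)+\underline D(x_0)-g\ge V_G-B-g.$$
If $B\le\varepsilon$, then $g\le9\varepsilon^2/a\le9\Lambda\varepsilon^2$. Otherwise $g\le3B$. In either case $B+g\le10\Lambda\varepsilon^2$.

### D.2. The Lower Bound

Suppose instances I and II, with their penalties, have the same law of records, and the penalty in I has error at most $\varepsilon$. A certificate returns the same number for both and must be valid for II. Therefore
$$\Delta(\varepsilon)\ge V_G^{\rm I}-V_G^{\rm II}.$$
We construct two such pairs. In both, $M=0$, and an arm's state consists of its number of plays and its past coin tosses. Each arm eventually stays in an absorbing state with zero reward.

*One arm.* Let $\theta^1=a$, and let $n$ be the least integer with $\alpha^n\le1/2$. Then $\alpha^n>1/4$. The arm tosses independent fair signs on its transitions out of stages 0 and $n$. Its only nonzero reward is $\varepsilon(3+\xi)/4$, paid at stage $n+1$. Here $\xi$ is the first sign in I and the second sign in II.

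The single-arm value is positive until this payment, so the policy collects it and then retires. Take $h=0$. Then $\|h-W\|_\infty\le\varepsilon$, and the records have the same law.

The discounted random part of the payment is $s\xi$, where $s=\alpha^{n+1}\varepsilon/4$ satisfies $\varepsilon/32\le s\le a\alpha^n$. It is resolved at price $a$ in I and at price $a\alpha^n$ in II. Lemma 2 gives
$$\Delta(\varepsilon)\ge\mathcal E_a[s\xi]-\mathcal E_{a\alpha^n}[s\xi]\ge\frac{\varepsilon^2}{5120\,a}.\tag{D2}$$

*Two arms.* Suppose $\alpha b>a$, and let $(\theta^1,\theta^2)=(a,b)$. There are rounds $t=0,\dots,J$, and each arm has three plays per round. It tosses a fresh fair sign on the transition following the first of these plays. Its other transitions are deterministic.

Put $u=2\varepsilon/(1-\alpha)$ and $v_j=20u(5J+6-j)$. The rewards in round $t$ are as follows.

| | First play | Second play | Third play |
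|---|---|---|---|
| Arm 1 | $v_{5t}$ | $v_{5t+2}+u\xi_t$ | $v_{5t+3}-\dfrac{u(1+\alpha)}{2\alpha^2}\xi_t$ |
| Arm 2 | $v_{5t+1}$ | $v_{5t+2}+u\chi_t$ | $v_{5t+4}-\dfrac{u(1+\alpha)}{2\alpha^3}\chi_t$ |

Here $\xi_0=\chi_0=0$. For $t\ge1$, the sign $\xi_t$ is arm 1's toss in round $t$. The sign $\chi_t$ is arm 2's toss in round $t$ in instance I, and its toss in round $t-1$ in instance II. In both instances, the pairs $(\xi_t,\chi_t)$ for $t\ge1$ are independent and uniform on $\{-1,1\}^2$.

Each perturbation has size at most $6u$, while consecutive levels $v_j$ differ by $20u$. The arms are thus deteriorating, and the displayed rewards are positive. The greedy policy completes round $t$ in stages $6t,\dots,6t+5$. It takes the first plays in arm order, the second plays in decreasing order of reward, and the third plays in arm order.

For $t\ge1$, the perturbations discounted to stage $6t+2$ sum to
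$$u\Big[\max(\xi_t,\chi_t)+\alpha\min(\xi_t,\chi_t)-\frac{1+\alpha}{2}(\xi_t+\chi_t)\Big]=\varepsilon|\xi_t-\chi_t|=\varepsilon(1-\xi_t\chi_t).$$
The total discounted reward is therefore a constant, common to both instances, minus
$$\varepsilon\sum_{t=1}^J\alpha^{6t+2}\xi_t\chi_t.$$

In I, the product $\xi_t\chi_t$ is resolved by arm 2 at price $b\alpha^{6t+1}$. In II it is resolved by arm 1 at price $a\alpha^{6t}$. In each case it is a fair sign conditional on everything before that transition. Backward induction in (6) thus replaces each term by its entropic value at the corresponding price. Since $\alpha^2\varepsilon\le a$, Lemma 2 gives
$$V_G^{\rm I}-V_G^{\rm II}\ge\sum_{t=1}^J\alpha^{6t}\,\frac{\alpha^4\varepsilon^2}{5}\Big(\frac1a-\frac1{\alpha b}\Big).\tag{D3}$$

It remains to choose the penalties. In I, the same induction shows that $W$ is deterministic at stages $6t$ and $6t+1$. At stage $6t+2$ it is a constant minus $\varepsilon\xi_t\chi_t$. At the other three stages it is a function of the stage and $(\xi_t,\chi_t)$. Obtain $h$ from $W$ by deleting the term $-\varepsilon\xi_t\chi_t$ at each stage $6t+2$. Then $\|h-W\|_\infty\le\varepsilon$ in I. In II, use the same function of the stage and $(\xi_t,\chi_t)$.

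At a tossing stage, the two successors have probability $1/2$ each and the same value of $h$. Every other stage has one successor. The records are consequently the same function of $(\xi_t,\chi_t)_{t\le J}$ in both instances, so they have the same law.

Let $J\to\infty$ in (D3). Using $\alpha^{10}\ge2^{-10}$ and $1-\alpha^6\le6(1-\alpha)$,
$$\Delta(\varepsilon)\ge\frac{\varepsilon^2}{30720(1-\alpha)}\Big(\frac1a-\frac1{\alpha b}\Big)^+.\tag{D4}$$
This inequality is trivial when $\alpha b\le a$. Finally,
$$\Lambda=\frac1{1-\alpha}\Big(\frac1a-\frac1{\alpha b}\Big)+\frac{1+\alpha}{\alpha b}\le\frac1{1-\alpha}\Big(\frac1a-\frac1{\alpha b}\Big)^++\frac3a.$$
Together with (D2) and (D4), this gives $\Lambda\varepsilon^2\le46080\,\Delta(\varepsilon)$. □
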